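# Exact asymptotic minimax risk for a multidimensional linear functional in sparse Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the sum of the means of $n$ independent $p$-dimensional Gaussian vectors, when at most $s$ of these means are nonzero. Collier and Dalalyan gave upper and lower bounds on the minimax risk that can differ by a factor of order $p$. We determine the risk up to a factor $1+o(1)$ whenever $s\le p$ or $s\ge\sqrt n$, provided that $s^2/(np)$ tends to zero or to infinity. For $p\ge\sqrt n$, this covers every sparsity level outside the window $s^2\asymp np$.

When $s^2=o(np)$, not knowing the support is asymptotically free if and only if $2s\log(n/s)\le(1-\log 2+o(1))p$. For $s>p$, the constant is given by the Ingster–Donoho–Jin detection boundary at sample size $n/p$. In the remaining zone $p<s<\sqrt n$, our bounds differ by a factor of at most $2+o(1)$.

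## 1. Introduction

The sum of the entries of a sparse signal is a basic example of a linear functional on a nonconvex parameter set. For scalar entries, its estimation was studied by Cai and Low (2004), and the minimax rate was found by Collier, Comminges and Tsybakov (2017). Collier et al. (2018) treated adaptation, and Xie and Huang (2025) treated general loadings.

Collier and Dalalyan (2019) considered entries in $\mathbb R^p$. For unit noise variance, their greedy subset selection estimator has squared error at most $60sp+90s^2\log(2n/\delta)$ with probability $1-\delta$. Their lower bound is of order $sp+s^2\log(1+n/s^2)$, and they left open the zone $s\gtrsim p+\sqrt n$. The companion problem of robust estimation has advanced since then (Diakonikolas et al., 2025). For the vector-valued functional, we know of no published improvement of these bounds, and of no result on sharp constants.

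The present work identifies the minimax risk together with its leading constant. In Table 1, $\tau$ denotes the inverse of the function $t\mapsto t-\log(1+t)$ on $[0,\infty)$.

| Zone | Minimax risk, up to a factor $1+o(1)$ |
|---|---|
| $s\le p$ | $sp\,\max\{1,\ \tau(2s\log(n/s)/p)\}$ |
| $p<s\le n^{1/4}p^{3/4}$ and $s\ge\sqrt n$ | $2s^2\big(\sqrt{\log(n/p)}-\sqrt{\log(s/p)}\big)^2$ |
| $s>p\vee n^{1/4}p^{3/4}$ and $s\ge\sqrt n$ | $s^2\log(np/s^2)$ |
| $s^2/(np)\to\infty$ | $np$ |

*Table 1. Summary of Theorem 4, for unit noise variance. The first three rows assume $s^2/(np)\to0$.*

Several ingredients have antecedents.

- The greedy scheme is due to Collier and Dalalyan (2019). We change its test statistic and its analysis.
- The function in the second and third rows comes from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004).
- The lower bound in the first row uses the truncated second moment method, as in work on spiked models and all-or-nothing transitions (Banks et al., 2018; Perry et al., 2018; Reeves, Xu and Zadik, 2019). Those papers study specific priors, whereas our upper bounds cover arbitrary nonzero means.
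- We also use exponential weights (Cesa-Bianchi and Lugosi, 2006), an averaging argument akin to core-sets for enclosing balls (Bădoiu and Clarkson, 2003), and the control of selection bias by mutual information (Russo and Zou, 2016).

### 1.1 Organization

Section 2 states the results, and Section 3 lists what remains open. Section 4 proves the theorems, using three lemmas established in Section 5. Standard tools are recalled in Section 6.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\gamma$ for the standard Gaussian measure on $\mathbb R^p$. For a matrix $M$, $M_J$ consists of the columns indexed by $J$, and $L(M)$ is the sum of the columns. The letter $C$ denotes universal constants. Limits are taken along arbitrary sequences of triples $(p,n,s)$ with $1\le s\le n$.

## 2. Estimation of a linear functional

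We observe the $p\times n$ matrix $Y=\Theta+\Xi$, with columns
$$Y_i=\theta_i+\xi_i,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,I_p).$$
Let $\mathcal M$ be the set of $p\times n$ matrices with at most $s$ nonzero columns. Put $L=L(\Theta)$ and
$$R=\inf_{\hat L}\sup_{\Theta\in\mathcal M}\mathbf E_\Theta\|\hat L-L\|^2 .$$
For a known noise variance $\sigma^2$, the risk is $\sigma^2R$. By convexity, allowing randomized estimators does not change $R$. Define
$$A=\log\frac{np}{s^2},\qquad \Lambda=\log\frac ns,\qquad \lambda=\frac{2s\Lambda}{p}.$$

### 2.1 Greedy subset selection with Bayes factors

For $k\in[n]$, let $t_k=1\vee\tau(2k\log(n/k)/p)$ and $\omega_k=p/k+\log(en/k)$. Since $\lambda\le t_s\le1+4\lambda$, for $s\le p$ we have
$$s^2\omega_s/3\le spt_s\le 8s^2\omega_s. \tag{1}$$
For $J\subset[n]$ and $h>0$, set
$$M_J(h)=\mathbf E_{\theta\sim\mathcal N(0,hI_p)}\prod_{i\in J}e^{\langle\theta,Y_i\rangle-\|\theta\|^2/2}
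=(1+|J|h)^{-p/2}\exp\frac{h\|L(Y_J)\|^2}{2(1+|J|h)}. \tag{2}$$
Given $\delta\in(0,1)$, put $x=\log(16e/\delta)$ and
$$M_J=\sum_{r=1}^n\frac{M_J(t_r/r)}{r(r+1)},\qquad {\rm pen}(k)=\sum_{j=1}^k\Big\{\log\frac nj+2x+2\sqrt{x\omega_j}\Big\}.$$
Call a nonempty set $J$ *significant* if $\log M_J>{\rm pen}(|J|)$. Start from $\hat S=\varnothing$. As long as $\hat S^c$ contains a significant set, add one of smallest cardinality to $\hat S$. The output is $\hat L^{\rm G}=L(Y_{\hat S})$, which does not depend on $s$.

**Theorem 1.** *Let $s\le p$, $\Theta\in\mathcal M$ and $\eta=x/\omega_s$. With probability at least $1-\delta$,*
$$\|\hat L^{\rm G}-L\|^2\le spt_s\,(1+C\eta^{1/6}+C\eta).$$

By (1), this bound never exceeds $C\{sp+s^2\log(en/(s\delta))\}$. Moreover $\omega_s\ge A$, so for fixed $\delta$ the bound is $(1+o(1))spt_s$ when $A\to\infty$.

### 2.2 Upper bounds when the sparsity exceeds the dimension

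For $s>p$ and $A>0$, define positive numbers $d,u,a$ by
$$d^2=A\wedge2\log(s/p),\qquad u^2=2A+2d^2,\qquad a=u-d. \tag{3}$$
Thus $a^2=A$ if $s\ge n^{1/4}p^{3/4}$, and $a=\sqrt{2\log(n/p)}-\sqrt{2\log(s/p)}$ otherwise. The function $d\mapsto\sqrt{2A+2d^2}-d$ decreases on $[0,\sqrt A]$. Hence $A\le a^2\le2A$ and $2d\le u\le 2a$.

**Theorem 2.** *Assume that $s>p$ and $A\to\infty$.*

*(a) We have $R\le(2+o(1))s^2A$.*

*(b) We have $R\le(1+o(1))s^2a^2$ if, in addition,*
$$\log_+\Big(\frac sp\wedge\frac n{s^2}\Big)=o(A). \tag{4}$$

Condition (4) holds whenever $s\ge\sqrt n$. To interpret $a$, write $s/n=(n/p)^{-\beta}$. Then $a^2=2\rho(\beta)\log(n/p)$, where $\rho(\beta)=\beta-1/2$ for $\beta\le3/4$ and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. This is the Ingster–Donoho–Jin boundary.

### 2.3 Lower bounds and the exact minimax risk

**Theorem 3.** *(a) For all $(p,n,s)$ and all $z>0$,*
$$R\ge sp\qquad\text{and}\qquad R\ge\frac{np}{e^{16znp/s^2}+\pi^2/z}.$$

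*(b) If $A\to\infty$ and $s>p$, then $R\ge(1-o(1))s^2a^2$.*

*(c) If $A\to\infty$ and $s\le p$, then $R\ge(1-o(1))spt_s$.*

These bounds lead to our main result.

**Theorem 4.** *(i) If $s^2/(np)\to0$ and $s\le p$, then $R\sim sp\max\{1,\tau(\lambda)\}$.*

*(ii) If $s^2/(np)\to0$ and $s>p$, then $1-o(1)\le R/(s^2a^2)\le2+o(1)$. Under (4), $R\sim s^2a^2$.*

*(iii) If $s^2/(np)\to\infty$, then $R\sim np$.*

An oracle that knows the support has minimax risk $sp$. Since $\tau(1-\log2)=1$, Theorem 4 shows that, when $s^2=o(np)$,
$$R\sim sp\iff\limsup\lambda\le1-\log2 .$$

## 3. Conclusion and perspectives

We have found the exact asymptotic risk in the zones of Table 1. The constant remains undetermined in two cases. When $s^2\asymp np$, Theorem 3(a) gives only $R\asymp np$. When $p<s<\sqrt n$ and (4) fails, a factor of up to $2$ remains, and we do not claim that either bound is sharp.

The results are statistical rather than computational. The greedy estimator searches over all subsets. The estimator behind Theorem 2 depends on $s$ and is obtained from the minimax theorem. An explicit and adaptive replacement would be of interest.

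## 4. Proofs of the main results

In asymptotic arguments we pass to subsequences freely, and inequalities are meant to hold far enough along the sequence.

### 4.1 Proof of Theorem 1

Fix a set $S$ of cardinality $s$ containing the support, and write $t=t_s$, $\omega=\omega_s$. On $[n]$, the sequence $\omega_k$ decreases and $k\omega_k$ increases.

**Step 1: few null columns are selected.** Let $F\subset S$ and $\varnothing\ne B\subset S^c$, with $f=|F|$, $b=|B|$ and $k=f+b$. By (2), $\mathbf E[M_{F\cup B}\mid Y_S]=M_F$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, all such pairs satisfy
$$M_{F\cup B}\le M_F\cdot\frac4\delta\,2^k\binom sf\frac{n^b}{b!}.$$
We work on this event. Suppose that $F\cup B$ is selected at some step. By minimality, $\log M_F\le{\rm pen}(f)$. This also holds for $F=\varnothing$, because $M_\varnothing\le1$. Furthermore,
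$${\rm pen}(k)-{\rm pen}(f)\ge\log(n^bf!/k!)+2b(x+\sqrt{x\omega_k}).$$
Since $s\le p$, we have $\binom sf\le\binom{s+k}k\le(e\omega_k)^k$. Therefore
$$2b(x+\sqrt{x\omega_k})\le\log\Big\{\frac4\delta2^k\binom kf\binom sf\Big\}\le k(x+\log\omega_k).$$
It follows that $b/k\le\frac12\wedge C(x/\omega_k)^{1/3}$. In particular $k\le2f\le2s$, so $\omega_k\ge\omega/2$. The selected sets are disjoint, and summing over them gives
$$|\hat S\setminus S|\le s\,(1\wedge C\eta^{1/3}). \tag{5}$$

**Step 2: the missed columns.** Let $D=S\setminus\hat S$ and $|D|=\alpha s$. The set $D$ is not significant. Using $s^k/k!\le e^s$ and $\omega_j\le s\omega/j$ for $j\le s$, we obtain
$$\log M_D(t/s)\le{\rm pen}(\alpha s)+\log(s(s+1))\le\alpha s\Lambda+Cs\omega(\sqrt\eta+\eta).$$
By definition of $t$, we have $2s\Lambda\le p\{t-\log(1+t)\}$. Together with (2) and $t\ge1$, this yields
$$\|L(Y_D)\|^2+(1-2\alpha)sp\le sp\,g(\alpha)+Cs^2\omega(\sqrt\eta+\eta), \tag{6}$$
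where
$$g(\alpha)=1-2\alpha+\frac{1+\alpha t}{t}\Big[\alpha\{t-\log(1+t)\}+\log(1+\alpha t)\Big].$$
The function $g$ is convex, with $g(0)=1$ and $g(1)=t$. Hence $g\le t$ on $[0,1]$.

**Step 3: the noise.** By (T1), the Gaussian tail bound and union bounds, the following hold with probability at least $1-\delta/2$, for all $J\subset S$ and all nonempty $B\subset[n]$:
$$\big|\|L(\Xi_J)\|-\sqrt{|J|p}\big|\le Cs\sqrt x,\qquad|\langle L(\Theta_J),L(\Xi_S)\rangle|\le Cs\sqrt x\,\|L(\Theta_J)\|,$$
$$\|L(\Xi_B)\|^2\le C|B|\,(|B|\omega_{|B|}+x).$$
The first inequality and (6) give $\|L(\Theta_D)\|^2\le Cs^2\omega(1+\eta)$. Write $\hat L^{\rm G}-L=\Delta+L(\Xi_{\hat S\setminus S})$, with $\Delta=L(\Xi_{S\setminus D})-L(\Theta_D)$. Then, by (6),
$$\begin{aligned}\|\Delta\|^2&=\|L(Y_D)\|^2+\|L(\Xi_{S\setminus D})\|^2-\|L(\Xi_D)\|^2-2\langle L(\Theta_D),L(\Xi_S)\rangle\\&\le spt+Cs^2\omega(\sqrt\eta+\eta).\end{aligned}$$
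By (5), $\|L(\Xi_{\hat S\setminus S})\|^2\le Cs^2\omega(\eta^{1/3}+\eta)$. The triangle inequality and (1) finish the proof. ∎

### 4.2 Proof of Theorem 2

Fix $\epsilon\in(0,1)$ and put $K=\epsilon^{-2}$. Draw $\Theta$ from an arbitrary prior on
$$\mathcal M_\epsilon=\{\Theta\in\mathcal M:\|\Theta\|_{\rm op}\le K\sqrt{sA}\}.$$
Suppose that, besides $Y$, we observe $Z=\Theta+\epsilon^{-1/2}\Xi'$, where $\Xi'$ is an independent copy of $\Xi$. Let
$$X=L-\mathbf E[L\mid Y,Z]$$
be the error of the Bayes estimator, and let $\mathcal B_\epsilon$ be the supremum of $\mathbf E\|X\|^2$ over the priors. By Lemma 2, it suffices to prove the two bounds for $\mathcal B_\epsilon$, with $\epsilon$ fixed. All estimates below are uniform in the prior.

#### Part (a)

Fix an integer $m\ge2$ and a $1/m$-net of the unit sphere as in (T3). Let $\mathcal V$ be the family of subspaces spanned by $m$ points of the net, and let $P_V$ be the orthogonal projection onto $V$.

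Apply Lemma 3 with $r^2=2(1+1/m)A$ and $\mu=p/s$. Then $c_m(r)\le e^{-A}$, so $\mu^2(s+nc_m(r))\le2p$. Take a union bound over $V\in\mathcal V$ and over a $1/m$-net of the unit sphere of each $V$. It involves at most $e^{C_mp}$ pairs, with $C_m$ depending only on $m$. Integrating the resulting tail bound, we find that $Q=\max_{V\in\mathcal V}\|\hat L_V-P_VL\|$ satisfies
$$(\mathbf EQ^2)^{1/2}\le(1-1/m)^{-1}(sr+C_m's).$$

Draw $L^1,\dots,L^m$ independently from the posterior of $L$, and let $\bar L$ be their average. Some $V\in\mathcal V$ lies within distance $\|L^j-\bar L\|/m$ of $L^j-\bar L$ for every $j$. For this $V$,
$$(1-m^{-2})\sum_j\|L^j-\bar L\|^2\le\sum_j\|P_V(L^j-\bar L)\|^2\le\sum_j\|P_VL^j-\hat L_V\|^2 .$$
Each pair $(L^j,Y)$ has the law of $(L,Y)$. Taking expectations gives
$$(1-m^{-2})(1-m^{-1})\,\mathbf E\|X\|^2\le\mathbf EQ^2.$$
Since $m$ is arbitrary, (a) follows.

#### Part (b)

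If $d=o(\sqrt A)$, then $a^2\sim2A$ and (a) applies. We may therefore assume that $d\to\infty$ and $\log_+(n/s^2)=o(A)$.

Fix an integer $k\ge100$. Constants in $O(\cdot)$ may depend on $k$ and $\epsilon$. Let $\mathcal W$ consist of the origin and a $1/(2k)$-net of the unit sphere, so that $H:=\log|\mathcal W|=O(p)$. Set $v=0$ if $\|X\|\le sa/k$. Otherwise, let $v$ be a net point closest to $X/\|X\|$. Let $S$ be the support of $\Theta$, and let $\mathcal G_i=\sigma(\Theta,Y_1,\dots,Y_i)$.

We first show that, given the data, $v$ is nearly orthogonal to any prescribed direction. We then flag the columns that are often large along $v$. Finally, we show that only $o(s)$ unflagged means exceed $a+1$ in the direction $v$.

**Step 1: the direction $v$ is spread out.** We claim that, for every unit vector $w$,
$$\mathbf P(\langle w,v\rangle>1/k\mid Y)\le e^{-ku^2}. \tag{7}$$
Apply Lemma 3 to $\sqrt\epsilon Z$, with $V=\mathbb Rw$ and $r=\sqrt\epsilon\,a/(8k^2)$. This gives an estimator of $\sqrt\epsilon\langle w,L\rangle$ whose error $\Delta$ satisfies, for $\mu\in[0,1]$,
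$$\log\mathbf E[e^{\pm\mu\Delta}\mid\Theta,Y]\le\mu sr+\mu^2(s+nc_1(r)).$$
We have $\sqrt\epsilon\langle w,X\rangle=\mathbf E[\Delta\mid Y,Z]-\Delta$. By the Cauchy–Schwarz and Jensen inequalities, the same bound holds for $\log\mathbf E[e^{\mu\sqrt\epsilon\langle w,X\rangle/2}\mid Y]$.

If $\langle w,v\rangle>1/k$, then $\langle w,X\rangle\ge sa/(2k^2)$, that is, $\sqrt\epsilon\langle w,X\rangle/2\ge2sr$. The probability in (7) is thus at most
$$\exp\{-\mu sr+\mu^2(s+nc_1(r))\}.$$
Take $\mu=2ku^2/(sr)=O(\sqrt A/s)$. Since $A=\log p+\log(n/s^2)\le\log s+o(A)$, we have $\mu^2s\to0$. Also $\mu^2nc_1(r)\le e^{o(A)}c_1(r)\to0$. This proves (7). Because $\mathcal W$ is finite, (7) holds almost surely for all $w$ simultaneously.

**Step 2: flagged regions.** Let $\rho_i$ be the conditional law of $v$ given $Y_1,\dots,Y_{i-1}$. It inherits the bound (7). Define
$$q_i(y)=\rho_i\{w:\langle w,y\rangle\ge u\},\qquad T_i=\{y:q_i(y)\vee q_i(-y)>e^{-u^2/8}\},$$
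and $T_i^+=\{y+y':y\in T_i,\ \|y'\|\le2u\}$. These sets are symmetric and depend only on $Y_1,\dots,Y_{i-1}$. We claim that
$$\gamma(T_i^+)\le e^{-2A}. \tag{8}$$

Put $\tilde q(y)=\rho_i\{w:\langle w,y\rangle\ge0.98u\}$. By (7) and $2u/k\le0.02u$, every $y\in T_i^+$ satisfies
$$\tilde q(y)\vee\tilde q(-y)\ge e^{-u^2/8}-e^{-ku^2}\ge e^{-u^2/8}/2.$$
Draw $w_1,\dots,w_k$ independently from $\rho_i$. By (7), $\|\sum_jw_j\|^2\le2k$ except with probability $k^2e^{-ku^2}$. Hence, for an independent $\xi\sim\gamma$,
$$\int\tilde q^{\,k}d\gamma\le\mathbf P\Big(\Big\langle\sum_jw_j,\xi\Big\rangle\ge0.98ku\Big)\le e^{-0.24ku^2}+k^2e^{-ku^2}.$$
Markov's inequality gives $\gamma(T_i^+)=O(e^{-0.115ku^2})$, which implies (8).

**Step 3: orthogonality.** Let
$$U=\sum_i\theta_i\mathbf 1\{Y_i\notin T_i^+\},\qquad W=\sum_i\xi_i\mathbf 1\{Y_i\in T_i^+\}.$$
The vector $L-U+W=\sum_iY_i\mathbf 1\{Y_i\in T_i^+\}$ is a function of $Y$. Consequently,
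$$\mathbf E\|X\|^2=\mathbf E\langle X,L\rangle=\mathbf E\langle X,U-W\rangle. \tag{9}$$
Consider the $i$th term of $W$, conditionally on $\mathcal G_{i-1}$. If $i\notin S$, it is centered by symmetry, and its second moment is at most $2pe^{-A}$ by (8) and Cauchy–Schwarz. If $i\in S$, its mean has norm at most $1$, and its second moment is at most $p$. Splitting $W$ into a drift and a martingale, we get
$$(\mathbf E\|W\|^2)^{1/2}\le s+\sqrt{sp+2npe^{-A}}\le3s. \tag{10}$$

**Step 4: counting large observations.** We use the following fact. For $w\in\mathcal W$, let $I_i(w)\in\{0,1\}$ be $\mathcal G_i$-measurable, and put $P_i(w)=\mathbf E[I_i(w)\mid\mathcal G_{i-1}]$. Then, for $|\mu|\le1$,
$$\mathbf E\sum_i\{\mu I_i(v)-(\mu+\mu^2)P_i(v)\}\le H. \tag{11}$$
Indeed, $e^\mu-1\le\mu+\mu^2$, so for fixed $w$ the exponential of the sum has mean at most one. Summing over $w$ and applying Jensen's inequality gives (11).

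Now let $f_i(w,y)=\mathbf 1\{y\notin T_i,\ \langle w,y\rangle\ge u\}$ and $\nu_i(w)=\int f_i(w,\cdot)\,d\gamma\le e^{-u^2/2}$. Put
$$\nu=\mathbf E\sum_i\nu_i(v),\qquad N'=\sum_{i\in S}f_i(v,Y_i),\qquad\mu=\frac ps\,e^{d^2/2}\le1.$$
Applying (11) with $-\mu$ to the null columns, we obtain
$$\mathbf E\sum_{i\notin S}f_i(v,Y_i)\ge(1-\mu)(\nu-se^{-u^2/2})-H/\mu. \tag{12}$$

For an upper bound on the sum over all columns, (T4) gives
$$\mu\int f_i(w,Y_i)\,\rho_{i+1}(dw)\le{\rm KL}(\rho_{i+1}\|\rho_i)+(\mu+\mu^2)\,q_i(Y_i)\mathbf 1\{Y_i\notin T_i\}.$$
The left-hand side has expectation $\mu\,\mathbf Ef_i(v,Y_i)$. By the chain rule, the expected divergences add up to the mutual information of $v$ and $Y$, which is at most $H$.

The quantity $q_i(Y_i)\mathbf 1\{Y_i\notin T_i\}$ never exceeds $e^{-u^2/8}$. When $i\notin S$, its conditional mean given $\mathcal G_{i-1}$ is $\int\nu_i\,d\rho_i$. Moreover, $\mathbf E\int\nu_i\,d\rho_i=\mathbf E\nu_i(v)$, because the function $\nu_i$ depends only on $Y_1,\dots,Y_{i-1}$. Therefore
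$$\mathbf E\sum_{i=1}^nf_i(v,Y_i)\le(1+\mu)(\nu+se^{-u^2/8})+H/\mu .$$
Subtract (12). By (3), $u\ge2d$ and $\mu ne^{-u^2/2}=p/\mu=se^{-d^2/2}$. Thus
$$\mathbf EN'\le3se^{-u^2/8}+2\mu ne^{-u^2/2}+2H/\mu=O(se^{-d^2/2}). \tag{13}$$

**Step 5: counting large means.** Take
$$I_i(w)=\mathbf 1\{Y_i\notin T_i^+,\ \langle w,\theta_i\rangle\ge a+1\},\qquad N=\sum_iI_i(v).$$
Let $P_i(w)$ and $P_i'(w)$ be the conditional means of $I_i(w)$ and $f_i(w,Y_i)$ given $\mathcal G_{i-1}$. Let $\kappa$ be the $\mathcal N(0,1)$ probability of $[d-1,d]$. Since $d\to\infty$, we have $\kappa e^{d^2/2}\to\infty$. We claim that
$$P_i'(w)\ge\kappa\,\{P_i(w)-2e^{-u^2/2}\}. \tag{14}$$

Only the case $\langle w,\theta_i\rangle\ge a+1$ needs a proof. Put $g=\langle w,\xi_i\rangle$, and let $g'\sim\mathcal N(0,1)$ be independent of everything else. The vector $Y_i'=Y_i+(g'-g)w$ has the same conditional law as $Y_i$. Suppose that $Y_i\notin T_i^+$, $|g|\le u$ and $g'\in[d-1,d]$. Then $\|Y_i'-Y_i\|\le2u$, so $Y_i'\notin T_i$. Also $\langle w,Y_i'\rangle\ge a+d=u$. This proves (14).

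Apply (11) with $\mu=1$ to $N$, and with $\mu=-1/2$ to $N'$. Since $P_i=0$ for $i\notin S$, (14) yields
$$\mathbf EN\le\frac{4\mathbf EN'+8H}{\kappa}+4se^{-u^2/2}+H .$$
In view of (13) and $H=O(p)=O(se^{-d^2/2})$, we conclude that $\mathbf EN=o(s)$.

**Step 6: conclusion.** On $\mathcal M_\epsilon$ we have $\|U\|\le Ksa$ and
$$\langle v,U\rangle\le s(a+1)+\sqrt N\,\|\Theta\|_{\rm op}\le s(a+1)+Ka\sqrt{sN}.$$
Considering the cases $v\neq0$ and $v=0$ separately, we obtain
$$\langle X,U\rangle\le\|X\|\Big\{s(a+1)+Ka\sqrt{sN}+\frac{Ksa}k\Big\}+\frac{Ks^2a^2}k .$$
By (9), (10) and Cauchy–Schwarz, $\zeta=(\mathbf E\|X\|^2)^{1/2}/(sa)$ satisfies
$$\zeta^2\le\zeta\,(1+K/k+o(1))+K/k .$$
As $k$ is arbitrarily large, $\mathcal B_\epsilon\le(1+o(1))s^2a^2$. ∎

### 4.3 Proof of Theorem 3

Let $\mathbf P_0$ be the law of $Y$ when $\Theta=0$.

#### Part (a)

Suppose that the first $s$ columns of $\Theta$ are equal and the others vanish. Then $L(Y_{[s]})\sim\mathcal N(L,sI_p)$ is sufficient, and $L$ ranges over $\mathbb R^p$. Hence $R\ge sp$.

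For the second bound, partition $[n]$ into $s$ blocks of sizes at most $2n/s$. Given $\theta\in\mathbb R^p$, in each block choose one column uniformly and set it equal to $m\theta$, where $m$ is the size of the block. Then $L=n\theta$. The likelihood ratio of a block and its gradient in $\theta$ are
$$\ell=\frac1m\sum_{j=1}^me_j,\qquad\nabla\ell=\sum_{j=1}^m(Y_j-m\theta)e_j,\qquad e_j=e^{m\langle\theta,Y_j\rangle-\alpha/2},$$
with $\alpha=m^2\|\theta\|^2$. The arithmetic–geometric mean inequality gives $1/\ell\le e^{\alpha}\,d\mathbf Q/d\mathbf P_0$, where $\mathbf Q=\mathcal N(-\theta,I_p)^{\otimes m}$.

Under $\mathbf Q$, the terms of $\nabla\ell$ are independent. Each has mean $-\theta e^{-m\|\theta\|^2}$ and second moment at most $e^\alpha(p+\alpha)$. The trace of the Fisher information of the block is therefore
$$\mathbf E_0[\|\nabla\ell\|^2/\ell]\le e^\alpha\{me^\alpha(p+\alpha)+\alpha\}\le mp\,e^{4\alpha}.$$
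Apply (T5) with $h^2=z/n$. On $[-h,h]^p$ we have $\alpha\le4znp/s^2$, and summing over the blocks gives the claim.

#### Part (b)

In the rest of this proof, we take $s$ disjoint blocks of size $m=\lfloor n/s\rfloor$. The support $S$ consists of one uniformly chosen index in each block.

Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$. Set the columns in $S$ equal to $bv$, where $b>0$ will be chosen below, and let $\mathbf P_v$ be the law of $Y$ given $v$. Put $\hat v=\mathbf E[v\mid Y]$. For fixed $y$ we have $\mathbf Ee^{p\langle y,v\rangle}\le e^{p\|y\|^2/2}$. By (T4), the divergence of the posterior of $v$ from its prior is at least $p\|\hat v\|^2/2$. The mean of this divergence is at most $\mathcal K=\max_v{\rm KL}(\mathbf P_v\|\mathbf P_0)$. Hence
$$R\ge s^2b^2(1-\mathbf E\|\hat v\|^2)\ge s^2b^2(1-2\mathcal K/p).$$
In each block, apply Jensen's inequality to the null columns. This gives $\mathcal K\le s\,\mathbf E\log(1+e^{bg+b^2/2}/m)$, with $g\sim\mathcal N(0,1)$. For $\beta\in(0,1]$ we have $\log(1+y)\le y^\beta/\beta$. Since $m\ge n/(2s)$,
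$$\frac{\mathcal K}p\le\frac2\beta\exp\Big\{\log\frac sp-\beta\Lambda+\frac{\beta(1+\beta)b^2}2\Big\}. \tag{15}$$

Fix $\eta\in(0,1)$. For $\beta=\eta$ and $b^2=2(1-\eta)\Lambda$, the exponent equals $\log(s/p)-\eta^3\Lambda$. Consequently,
$$s\le ep\ \text{ and }\ \Lambda\to\infty\quad\Longrightarrow\quad R\ge(2-o(1))s^2\Lambda. \tag{16}$$
This proves (b) when $d<1$, because $a^2\le2A\le2\Lambda$.

If $d\ge1$, take $\beta=d/a$ and $b^2=(1-\eta)a^2$. Then $\beta(1+\beta)a^2=du$ and
$$\log(s/p)-\beta\Lambda+du/2=0 .$$
When $d^2=A$, this identity follows from $\beta=1$. Otherwise it follows from $\log(s/p)=d^2/2$ and $\Lambda=a(u+d)/2$. Now (15) gives $\mathcal K/p\le2ue^{-\eta u/2}\to0$, which proves (b).

#### Part (c)

Assume that $\lambda\to\lambda_0\in[0,\infty]$. If $\lambda_0\le1-\log2$, use $R\ge sp$. If $\lambda_0=\infty$, then $\Lambda\to\infty$ and $spt_s\sim2s^2\Lambda$, so (16) applies.

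In the remaining case, $p/s\asymp\Lambda$. Since $A=\Lambda+\log(p/s)\to\infty$, we have $s=o(p)$ and $2s\log m\sim\lambda_0p$. Fix $t\in(0,\tau(\lambda_0))$, and then $\eta\in(0,1)$ such that
$$(1+\eta)t-\log(1+t)<(1-\eta)\lambda_0 .$$
Set all the columns in $S$ equal to one vector $\theta\sim\mathcal N(0,hI_p)$, with $h=t/s$. Let $G$ be the event that $\|\theta\|^2\le2hp$ and
$$M_J(h)\le m^{(1-\eta)|J|}\quad\text{for all }J\subset S .$$

For $J\subset S$ with $|J|=\alpha s$, (2) gives $2\log M_J(h)=\alpha t\chi_J-p\log(1+\alpha t)$, where $\chi_J\sim\chi_p^2$. By (T1) and $s=o(p)$, with probability tending to one all the $\chi_J$ are at most $(1+\eta)p$. Since $\log(1+\alpha t)\ge\alpha\log(1+t)$, it follows that $\mathbf P(G)\to1$.

Draw $(S',\theta')$ from the posterior, and let $G'$ be the corresponding event. Let $\ell$ and $\ell'$ be the likelihood ratios of $(S,\theta)$ and $(S',\theta')$ with respect to $\mathbf P_0$, and let $\bar\ell$ be the prior mean of $\ell$. Write $\mathbf E_*$ for expectation when the two parameters are independent draws from the prior and $Y\sim\mathbf P_0$ is independent of them. With respect to this law, the true joint law has density $\ell\ell'/\bar\ell$. Also $\mathbf P(\bar\ell\le1/p)\le1/p$. For fixed $\varepsilon>0$, the event $E=\{\langle\theta,\theta'\rangle\ge\varepsilon hp\}$ therefore satisfies
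$$\mathbf P(E)\le o(1)+p\,\mathbf E_*[\ell\ell'\,\mathbf 1_{E\cap G\cap G'}].$$
Put $J=S\cap S'$ and $\alpha_0=\varepsilon^2/(16t)$. We split the last expectation into two parts.

*Case $|J|\le\alpha_0s$.* When $\|\theta\|^2\vee\|\theta'\|^2\le2hp$, we have $\mathbf E_0[\ell\ell']=e^{|J|\langle\theta,\theta'\rangle}\le e^{2\alpha_0tp}$. Under the product prior, $E\cap\{\|\theta\|^2\le2hp\}$ has probability at most $e^{-\varepsilon^2p/4}$. This part is at most $e^{-\varepsilon^2p/8}$.

*Case $|J|>\alpha_0s$.* Keep only the constraint $M_J(h)\le m^{(1-\eta)|J|}$, and integrate out $\theta$ and $\theta'$. By (2),
$$\mathbf E_0[M_S(h)M_{S'}(h)\mid Y_J]=M_J(h)^2,\qquad\mathbf E_0M_J(h)=1.$$
Given $S$ and $S'$, the expectation is thus at most $m^{(1-\eta)|J|}$. The event $|J|=j$ has probability at most $\binom sjm^{-j}$. This part is at most $2^sm^{-\eta\alpha_0s}$, which is exponentially small in $p$.

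Hence $\mathbf P(E)\to0$ for every $\varepsilon>0$. Since $\mathbf E\langle\theta,\theta'\rangle^2\le\mathbf E\|\theta\|^4\le3(hp)^2$, we get
$$\mathbf E\|\mathbf E[\theta\mid Y]\|^2=\mathbf E\langle\theta,\theta'\rangle=o(hp).$$
The Bayes risk for $L=s\theta$ is therefore $(1-o(1))s^2hp=(1-o(1))spt$. It remains to let $t\uparrow\tau(\lambda_0)$. ∎

### 4.4 Proof of Theorem 4

Claim (ii) follows from Theorems 2 and 3(b), together with $A\le a^2$. For (iii), the estimator $L(Y)$ has risk $np$, and Theorem 3(a) with $z=s/\sqrt{np}$ gives the matching lower bound. The lower bound in (i) is Theorem 3(c). It remains to convert Theorem 1 into a bound in expectation.

Put $\Psi=spt_s$. For an independent copy $\Xi'$ of $\Xi$, the matrices $Y^\pm=Y\pm\Xi'$ are independent. Let $\tilde S$ be the set that Lemma 1 produces from $Y^+/\sqrt2$, and let $\hat L_0=L(Y^-_{\tilde S})$. Given $\tilde S$, its error is a $\mathcal N(0,2|\tilde S|I_p)$ vector plus a bias of norm at most $\sqrt s\,\|\Theta_{\tilde S^c}\|_{\rm op}$. By Lemma 1, (1) and $A\le\omega_s$,
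$$\mathbf E\|\hat L_0-L\|^4\le C(sp+s^2A)^2\le C\Psi^2 .$$
Take $\delta=1/\omega_s\to0$, and project $\hat L^{\rm G}$ onto the ball with center $\hat L_0$ and radius $\delta^{-1/4}\sqrt\Psi$. Outside an event of probability at most $C\delta$, this ball contains $L$ and the bound of Theorem 1 holds. The squared error is then at most $(1+o(1))\Psi$. By Cauchy–Schwarz, the exceptional event contributes at most $C\sqrt\delta\,\Psi$ to the risk. ∎

## 5. Some technical lemmas

**Lemma 1.** *If $A\ge1$, there is a set $\tilde S=\tilde S(Y)\subset[n]$ such that, for every $\Theta\in\mathcal M$,*
$$\mathbf E|\tilde S|^2\le C(s+s^2/p)^2,\qquad\mathbf E\|\Theta_{\tilde S^c}\|_{\rm op}^4\le C(p+sA)^2 .$$

*Proof.* Let $S$ be the support of $\Theta$, and let $\mathcal W$ be a $1/2$-net of the unit sphere with at most $5^p$ points. Put $\mu=1\wedge(p/s)$ and $\varphi(y)=(y^2/4-A)_+$. For $g\sim\mathcal N(0,1)$,
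$$\mathbf E[e^{\varphi(g)}-1]\le\sqrt2\,e^{-A}. \tag{17}$$
Start from the weights $W_0(w)=1$, $w\in\mathcal W$. At step $i$, let $\rho_i$ be the probability on $\mathcal W$ proportional to $W_{i-1}$, and define
$$T_i=\Big\{y:\int e^{\varphi(\langle w,y\rangle)}\rho_i(dw)>e\Big\},\qquad\varphi_i(w,y)=\varphi(\langle w,y\rangle)\mathbf 1\{y\notin T_i\},$$
$$r_i(w)=\frac{e^{\mu\varphi_i(w,Y_i)}}{\int e^{\mu\varphi_i(w,\cdot)}d\gamma},\qquad W_i(w)=W_{i-1}(w)\,r_i(w).$$
Set $\tilde S=\{i:Y_i\in T_i\}$. By (17) and Markov's inequality, $\gamma(T_i)\le e^{-A}$. Hence $|\tilde S\setminus S|$ is stochastically dominated by a binomial variable of mean $ne^{-A}=s^2/p$. This gives the first bound.

By Jensen's inequality and (17), the denominator of $r_i(w)$ lies in $[1,e^\mu]$. By Jensen's inequality and the definition of $T_i$, we always have $\int r_i\,d\rho_i\le e^\mu$. For $i\notin S$, this integral has conditional mean one. Therefore
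$$\mathbf E\sum_wW_n(w)\le5^pe^{\mu s}\le(5e)^p .$$

Next, fix $w$ and $i\notin S$, and condition on $Y_1,\dots,Y_{i-1}$. If $\psi$ and $\psi'$ are independent copies of $\varphi_i(w,\xi_i)$, the conditional mean of $1/r_i(w)$ equals
$$\mathbf E\cosh(\mu(\psi-\psi'))\le1+2\mu^2\,\mathbf E[e^\psi-1]\le1+3\mu^2e^{-A}.$$
Since $\mu^2ne^{-A}\le p$, we get $\mathbf E\prod_{i\notin S}r_i(w)^{-1}\le e^{3p}$. The Cauchy–Schwarz inequality now gives $\mathbf E\prod_{i\in S}r_i(w)^{1/2}\le e^{Cp}$. On the other hand,
$$\sum_{i\in S}\log r_i(w)\ge\mu\big\{\|Y_{S\setminus\tilde S}^\top w\|^2/4-s(A+1)\big\}.$$
Summing over $w\in\mathcal W$ and using (T3), we arrive at
$$\mathbf E\exp\Big(\frac\mu2\big\{\|Y_{S\setminus\tilde S}\|_{\rm op}^2/16-s(A+1)\big\}\Big)\le e^{Cp}.$$
As $p/\mu=p\vee s$, this implies $\mathbf E\|Y_{S\setminus\tilde S}\|_{\rm op}^4\le C(p+sA)^2$. Finally, $\|\Theta_{\tilde S^c}\|_{\rm op}\le\|Y_{S\setminus\tilde S}\|_{\rm op}+\|\Xi_S\|_{\rm op}$, and (T2) bounds the last term. ∎

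**Lemma 2.** *Let $s>p$ and $A\ge1$, and let $\mathcal B_\epsilon$ be as in Section 4.2. Then*
$$R\le(1+2\epsilon)\,(\mathcal B_\epsilon+Cs^2+C\epsilon^2s^2A).$$

*Proof.* Suppose that we observe three independent noisy versions $Y,Z,Z'$ of $\Theta\in\mathcal M$, with noise variances $1$, $1/\epsilon$ and $1/\epsilon$. Their precision-weighted mean is sufficient, and $\mathcal M$ is a cone. The minimax risk of this experiment is therefore $R/(1+2\epsilon)$.

By (T6), there is an estimator $\Phi(Y,Z)$ of norm at most $Ks\sqrt A$ whose risk on $\mathcal M_\epsilon$ is at most $\mathcal B_\epsilon$. Compute $\tilde S$ from $\sqrt\epsilon Z'$ by Lemma 1. Let $\Theta^\circ$ be $\Theta$ with the columns in $\tilde S$ set to zero. Then
$$\mathbf E\|\Theta^\circ\|_{\rm op}^4\le C\epsilon^{-2}(sA)^2 .$$
Replace the columns of $Y$ and $Z$ indexed by $\tilde S$ with fresh noise of the same variances. Given $\tilde S$, the resulting pair $(Y^\circ,Z^\circ)$ follows the model with parameter $\Theta^\circ$. Estimate $L$ by $L(Y_{\tilde S})+\Phi(Y^\circ,Z^\circ)$.

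Given $\tilde S$, the error is a sum of two independent terms. The first, $L(\Xi_{\tilde S})$, is centered and contributes $p\,\mathbf E|\tilde S|\le Cs^2$. The second, $\Phi-L(\Theta^\circ)$, has conditional second moment at most $\mathcal B_\epsilon$ if $\Theta^\circ\in\mathcal M_\epsilon$. Otherwise, its squared norm is at most
$$4s\|\Theta^\circ\|_{\rm op}^2\le4\|\Theta^\circ\|_{\rm op}^4/(K^2A).$$
The right-hand side has expectation at most $C\epsilon^2s^2A$. ∎

**Lemma 3.** *Let $V\subset\mathbb R^p$ be a subspace of dimension at most $m$, let $r>0$, and put*
$$\hat L_V=\sum_i\big(1-r/\|P_VY_i\|\big)_+P_VY_i .$$
*For $\Theta\in\mathcal M$, every unit vector $w\in V$ and every $\mu\in[0,1]$,*
$$\log\mathbf Ee^{\mu\langle w,\hat L_V-L\rangle}\le\mu sr+\mu^2(s+nc_m(r)).$$
*Here $c_m(r)=\mathbf E[e^{\|g\|}\mathbf 1\{\|g\|>r\}]$ with $g\sim\mathcal N(0,I_m)$. For fixed $m$, $\log c_m(r)\sim-r^2/2$ as $r\to\infty$.*

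*Proof.* The variable $\langle w,\hat L_V-L\rangle$ is a sum of $n$ independent terms. If $\theta_i\ne0$, the $i$th term is at most $r+\langle w,\xi_i\rangle$. If $\theta_i=0$, it is a symmetric variable $\zeta$ with $|\zeta|\le(\|P_V\xi_i\|-r)_+$. In that case,
$$\mathbf Ee^{\mu\zeta}\le1+\mu^2\,\mathbf E[\cosh\zeta-1]\le1+\mu^2c_m(r).$$
The last claim follows from the density of $\|g\|$. ∎

## 6. Tail bounds and other standard tools

Facts (T1)–(T3) follow from Vershynin (2012).

**(T1)** If $g\sim\mathcal N(0,I_p)$, then $\mathbf P(|\|g\|-\sqrt p|>1+y)\le2e^{-y^2/2}$ for $y\ge0$.

**(T2)** If $G$ is a $p\times s$ standard Gaussian matrix, then $\mathbf P(\|G\|_{\rm op}>\sqrt p+\sqrt s+y)\le2e^{-y^2/2}$ for $y\ge0$.

**(T3)** For $\varepsilon\in(0,1)$, the unit sphere of $\mathbb R^p$ has an $\varepsilon$-net $\mathcal W$ with at most $(1+2/\varepsilon)^p$ points. Every matrix $M$ with $p$ rows satisfies $\|M\|_{\rm op}\le(1-\varepsilon)^{-1}\max_{w\in\mathcal W}\|M^\top w\|$.

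**(T4)** (Donsker–Varadhan.) For probabilities $\rho,\rho'$ and a bounded function $f$, $\int f\,d\rho'\le{\rm KL}(\rho'\|\rho)+\log\int e^f d\rho$.

**(T5)** (Van Trees; Gill and Levit, 1995.) Consider a regular model with Fisher information matrix $\mathcal I(\theta)$. Let the coordinates of $\theta\in\mathbb R^p$ be independent, with density $h^{-1}\cos^2(\pi y/(2h))$ on $[-h,h]$. Then every estimator satisfies
$$\mathbf E\|\hat\theta-\theta\|^2\ge\frac{p^2}{\mathbf E\,{\rm tr}\,\mathcal I(\theta)+p\pi^2/h^2}.$$

**(T6)** (Minimax theorem; Wald, 1950.) Consider a Gaussian shift experiment with a compact parameter set, a compact convex action set, and squared loss for a linear functional. Some estimator has maximal risk equal to the supremum of the Bayes risks.
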